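\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\bone{\mathbf{1}}
\newcommand\veps{\varepsilon}

\begin{document}

\title{Inducement of Logit Population Dynamics with Unknown Conformity Biases under Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to lead a population that follows the logit dynamics to an interior target state, using exact observations of the population state. The perceived costs are distorted by unknown additive and positive multiplicative biases, both Lipschitz in the state. Yamashita \emph{et al.} solved this problem for two conformity models under high-gain conditions. We first find the exact gain threshold, uniform over biases and targets, of their mechanism for the additive model. We then give one self-tuning mechanism that covers both models, needs no gain condition, and keeps the costs in a prescribed non-negative range. It converges from every initial state if the range is unbounded above, and otherwise under an explicit condition on the range. This condition is necessary for two strategies, and it yields the best possible range over either conformity model with given bounds on the bias values. Finally, a mechanism with probing is shown to converge exponentially whenever a fully informed planner could achieve convergence from every initial state with bounded costs kept away from the ends of the range.
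\end{abstract}

\begin{IEEEkeywords}
Population dynamics, conformity bias, behavior modification, passivity, adaptive control.
\end{IEEEkeywords}

\section{Introduction}

Tolls, subsidies and announcements act on a transportation or energy system only through the people who respond to them. Those people need not evaluate costs as the designer does~\cite{KT1979}. One source of the discrepancy is conformity: an option looks better when many others take it~\cite{BD2001}. Conformity can lock a society into an undesirable state, and a designer seldom knows how strong it is.

A standard description of a large population choosing among finitely many options is the logit dynamics~\cite{HS2007}. Its interconnection with dynamic payoffs can be analyzed through $\delta$-passivity~\cite{FS2013,PSM2018,PMS2019}. For affine payoff feedback without a controller, a sharp stability threshold was recently given in~\cite{W2026}.

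Mechanisms that modify the behavior of a biased population were studied by Cheng and Langbort~\cite{CL2018} via singular perturbation. The work closest to ours is that of Yamashita \emph{et al.}~\cite{Y2021}. They showed that conformity causes a shortage of $\delta$-passivity, and they compensated for it by proportional-integral (PI) mechanisms with proportional gain $\kappa$. For an additive bias of strength $c^H$, they proved convergence when $\kappa>c^H$. For a multiplicative bias of strength $v^H$ and lower bound $w^L$, they required $\kappa>2v^HT_{\max}/w^L$, where $T_{\max}$ bounds the costs from above. Three issues remain. Both conditions use the strength of the bias. The bound $T_{\max}$ grows with $\kappa$, so the second condition may have no solution. Moreover, neither mechanism is guaranteed to keep the costs non-negative.

Other designs address parts of these issues in different models. Park \emph{et al.}~\cite{PCML2024} treat perturbed best response dynamics coupled to an epidemic under a budget constraint. Zino \emph{et al.}~\cite{Z2024} use adaptive gains for two-strategy replicator equations. Agner and Rantzer~\cite{AR2024} analyze saturated PI control of stable agents that compete for a resource. To our knowledge, none of these results covers a logit population with an unknown state-dependent bias.

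In this paper we consider Lipschitz biases with an additive part and a positive multiplicative part, each of which may depend on the whole population state. As in~\cite{Y2021}, the target is interior and the state is observed exactly. The contributions are as follows.
\begin{itemize}
\item The PI mechanism of~\cite{Y2021} for the additive model converges for all biases of strength $c^H$, all targets and all initial states if and only if $\kappa\ge c^H-2/\beta$, where $\beta$ is the logit parameter (Theorem~\ref{th:fixed}).
\item A self-tuning PI mechanism converges globally for \emph{every} positive choice of its parameters, with costs in a prescribed non-negative range. If the range is bounded, it must satisfy an explicit condition that does not involve the bias strength. The accumulated error is at most logarithmic in that strength when the other data, including the margin in this condition, are fixed (Theorem~\ref{th:main}).
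\item The range condition is necessary for two strategies. For any number of strategies, it gives the optimal range over each model of~\cite{Y2021} with given bounds on the bias values (Theorem~\ref{th:range}).
\item A mechanism with probing, which also uses no information on the population, converges exponentially for exactly those populations that a fully informed planner can lead to the target in the sense of Definition~\ref{df:ind} (Theorem~\ref{th:probe}).
\end{itemize}

\section{Model Description}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the $1$-norm, $\|\cdot\|_2$ for the Euclidean norm, and $\bone$ for the all-ones vector. Two standard facts are used. The first is Barbalat's lemma~\cite{K2002}: a uniformly continuous function whose integral over $[0,t]$ has a finite limit as $t\to\infty$ tends to zero. The second concerns the maximum or minimum of finitely many locally Lipschitz functions of time. At almost every time, its derivative equals that of every function attaining it. In particular, $\frac{d}{dt}\|x\|=\xi^\top\dot x$ almost everywhere, for any $\xi\in\{-1,1\}^n$ with $\xi^\top x=\|x\|$. Differential inequalities for non-smooth functions are understood to hold almost everywhere.

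\subsection{Dynamic Decision Making Model}

Let $\cA:=\{1,\dots,n\}$, $n\ge2$, be the set of strategies. The population state $\pi$ lies in $\cS:=\{x\in[0,1]^n\mid\bone^\top x=1\}$, whose relative interior is $\mathrm{int}(\cS)$. Given a perceived cost $\tau\in\bR^n$, it obeys
\begin{align}
\dot\pi=\eta\,(Q(\tau)-\pi),\quad
Q_k(\tau)=\frac{\exp(-\beta\tau_k)}{\sum_{l}\exp(-\beta\tau_l)},
\label{eq:logit}
\end{align}
with $\eta,\beta>0$ and $\pi(0)\in\cS$. Variation of constants shows that $\pi(t)\in\mathrm{int}(\cS)$ for $t>0$. We fix a target $\pi^*\in\mathrm{int}(\cS)$ and write
\begin{align*}
q:=Q(\tau),\qquad e:=\pi-\pi^*,\qquad p:=\min_k\pi_k^*.
\end{align*}
Note that $\|e\|\le2$ and that $e\in\cZ:=\{x\in\bR^n\mid\bone^\top x=0\}$.

\subsection{Bias Models}

The designer sets the actual cost $T\in\bR^n$, and the population perceives
\begin{align}
\tau_k=\phi_k(T_k,\pi):=w_k(\pi)T_k+b_k(\pi),\quad k\in\cA.
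\label{eq:bias}
\end{align}
The following assumption is in force throughout.

\begin{assumption}\label{as:bias}
For each $k\in\cA$, the functions $w_k:\cS\to[w^L,w^H]$ and $b_k:\cS\to[b^L,b^H]$ are Lipschitz with constant $\lambda\ge0$ with respect to $\|\cdot\|$, and $w^L>0$.
\end{assumption}

We call $\lambda$ the bias strength. No monotonicity is assumed, so $b_k$ may also contain an unknown congestion cost. The two conformity models of~\cite{Y2021}, which build on~\cite{BD2001} and~\cite{CL2018}, are the following special cases.
\begin{itemize}
\item \emph{Model 1:} $w^L=w^H=1$. Each $b_k$ is a function of $\pi_k$ alone, continuous on $[0,1]$ and $C^1$ on $(0,1)$, with derivative in $[-c^H,-c^L]$ for some $c^H\ge c^L>0$.
\item \emph{Model 2:} $b^L=b^H=0$. Each $w_k$ is a function of $\pi_k$ alone, with the same regularity and with derivative in $[-v^H,-v^L]$ for some $v^H\ge v^L>0$.
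\end{itemize}
One may take $\lambda=c^H$ and $\lambda=v^H$, respectively.

\subsection{Cost Constraints}

Fix $0\le T^L<T^H\le\infty$. The choice $T^L=0$, $T^H=\infty$ only asks for positive costs. We compare mechanisms with the following benchmark.

\begin{definition}\label{df:ind}
A measurable signal $T(\cdot)$ is \emph{admissible} if its values lie in a compact subset of $(T^L,T^H)^n$. The target $\pi^*$ is \emph{inducible} if, for every $\pi(0)\in\cS$, some admissible signal yields $\pi(t)\to\pi^*$ in \eqref{eq:logit} and \eqref{eq:bias}.
\end{definition}

The signal in this definition may be chosen with full knowledge of $\eta$, $\beta$, the biases and $\pi(0)$.

To respect the range, we generate costs as $T_k=\sigma(u_k)$ with $u\in\cZ$. Here $\sigma:\bR\to(T^L,T^H)$ is any fixed $C^1$ bijection with $\sigma'>0$. Examples are $T^L+(T^H-T^L)/(1+\exp(-z))$ for finite $T^H$, and $T^L+\log(1+\exp z)$ for $T^H=\infty$. We write $q(u,\pi)$ for the resulting value of $Q(\tau)$.

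\section{Dissipativity Analysis of Decision Making Models}

This section derives two kinds of dissipation estimates. The first refines the $\delta$-passivity of \eqref{eq:logit}. Its storage function is that of~\cite{PSM2018,Y2021}, written as a relative entropy:
\begin{align*}
S:=\frac{\eta}{\beta}\sum_k\pi_k\log\frac{\pi_k}{q_k}\ge0 .
\end{align*}
An excess of passivity for perturbed best response dynamics is known~\cite{PSM2018,PMS2019}. We need it with the sharp constant and a remainder term.

\begin{lemma}\label{lem:pass}
Let $\tau$ be $C^1$ for $t>0$, and put $d:=\|q-\pi\|/2$. Then, for $t>0$,
\begin{align*}
\dot S\le-\dot\tau^\top\dot\pi-\frac{2}{\beta}\|\dot\pi\|_2^2-\frac{4\eta^2}{3\beta}d^4 .
\end{align*}
\end{lemma}
\begin{proof}
Since $\dot q_k=-\beta q_k(\dot\tau_k-q^\top\dot\tau)$, we have
\begin{align*}
\dot S=-\dot\tau^\top\dot\pi-\frac{\eta^2}{\beta}J,\quad
J:=\sum_k(q_k-\pi_k)\log\frac{q_k}{\pi_k}.
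\end{align*}
The case $d=0$ is trivial. Otherwise, let $a$ be the mass that $\pi$ gives to $\{k\mid q_k>\pi_k\}$. Then $q$ gives this set the mass $a+d$. The log-sum inequality and the bound $1/(z(1-z))\ge4+16(z-1/2)^2$ yield
\begin{align*}
J\ge d\int_a^{a+d}\frac{dz}{z(1-z)}\ge4d^2+\frac43d^4 .
\end{align*}
The positive entries of $q-\pi$ sum to $d$ and the negative ones to $-d$. Hence $\|\dot\pi\|_2^2\le2\eta^2d^2$, and the claim follows.
\end{proof}

We next turn to constrained costs. For $\pi_k>0$, define
\begin{align*}
G_{kl}(\pi):=\frac{\pi_l}{\pi_k}
\exp\big(\beta\,[\phi_l(T^L,\pi)-\phi_k(T^H,\pi)]\big),
\end{align*}
with $G_{kl}:=0$ if $T^H=\infty$. At an interior state, $G_{kl}(\pi)<1$ means that charging $T^H$ for $k$ and $T^L$ for $l\ne k$ makes $\pi_k/\pi_l$ decrease. Consider this condition at the target:
\begin{align}
G_{kl}(\pi^*)<1\quad\forall k,l\in\cA .
\label{eq:hold}
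\end{align}

\begin{lemma}\label{lem:eq}
If $\pi^*$ is inducible, then \eqref{eq:hold} holds. If \eqref{eq:hold} holds, there is exactly one $u^*\in\cZ$ with $q(u^*,\pi^*)=\pi^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:eq}.
\end{proof}

The second dissipation estimate is item (iii) below. It is expressed in the $1$-norm and involves no derivative of the bias.

\begin{lemma}\label{lem:est}
Put $D:=w^H\sigma(0)+b^H-b^L$. The following hold for all $u\in\cZ$ and $\pi\in\cS$.
\begin{itemize}
\item[(i)] If $u_l\le0$, then $q_l(u,\pi)\ge\underline q:=\exp(-\beta D)/n$.
\item[(ii)] $\|q(u,\pi)-q(u,\pi^*)\|\le c_1\lambda\|e\|$, where
$c_1:=2\beta\,(1+(D+\beta^{-1}\log n)/w^L)$.
\item[(iii)] Suppose \eqref{eq:hold} and $\|u^*\|\le N$. Let $\xi_k=1$ if $u_k>u_k^*$, and $\xi_k=-1$ otherwise. Then
\begin{align*}
\xi^\top\big(q(u,\pi^*)-\pi^*\big)\le-c_2\min\{1,\|u-u^*\|\},
\end{align*}
where $c_2\in(0,1)$ depends only on $n,\beta,p,w^L,\sigma,N$.
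\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

The bias strength enters only in (ii), where it multiplies the error $e$. The restoring term in (iii) depends on $u$, in which a mechanism can amplify that error. The designs below exploit this difference.

\section{Design of Mechanisms}

\subsection{Limits of Fixed-Gain Mechanisms}

We begin with the mechanism of~\cite{Y2021} for Model~1,
\begin{align}
\dot\mu=\rho e,\qquad T=\mu+\kappa e,
\label{eq:pi}
\end{align}
where $\rho,\kappa>0$ are constant and $\mu(0)\in\bR^n$. Costs are unconstrained in this subsection. The next theorem sharpens the sufficient condition $\kappa>c^H$ of~\cite[Theorem~1]{Y2021}.

\begin{theorem}\label{th:fixed}
Fix $n\ge2$, $\eta,\beta,\rho,\kappa>0$ and $c^H\ge c^L>0$. The mechanism \eqref{eq:pi} yields $\pi(t)\to\pi^*$ for every bias of Model~1 with these slope bounds, every $\pi^*\in\mathrm{int}(\cS)$ and every initial state if and only if
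\begin{align*}
\kappa\ge c^H-2/\beta .
\end{align*}
\end{theorem}
\begin{proof}
For any gain, $\dot\tau_k=\rho e_k+(\kappa+b_k'(\pi_k))\dot\pi_k$ is bounded on $t>0$. Thus $q$ and $\dot\pi$ are Lipschitz in time.

\emph{Sufficiency.} Lemma~\ref{lem:pass} and $\kappa+b_k'+2/\beta\ge0$ give
\begin{align*}
\frac{d}{dt}\Big(S+\frac\rho2\|e\|_2^2\Big)\le-\frac{4\eta^2}{3\beta}d^4 .
\end{align*}
By Barbalat's lemma, $q-\pi\to0$ and $\dot\pi\to0$.

Let $\pi(t_j)\to\bar\pi$ with $t_j\to\infty$, and put $\bar e:=\bar\pi-\pi^*$. Both $\pi$ and $q$ tend to $\bar\pi$ uniformly on $[t_j,t_j+1]$. For $k,l$ in the support of $\bar\pi$, the increment of $\tau_k-\tau_l=\beta^{-1}\log(q_l/q_k)$ over this interval therefore tends to zero. By \eqref{eq:pi}, it also tends to $\rho(\bar e_k-\bar e_l)$. Hence $\bar e$ is constant on the support of $\bar\pi$. Together with $\bone^\top\bar\pi=1$, this determines $\bar\pi$ from its support. The limit set of $\pi$ is thus finite and connected, so $\pi(t)\to\bar\pi$.

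If $\bar e\ne0$, choose $k,l$ with $\bar e_k>0>\bar e_l$. Then $\tau_k-\tau_l\to\infty$ and $q_k\to0$, which contradicts $q_k\to\bar\pi_k>0$.

\emph{Necessity.} Let $g:=c^H-\kappa>2/\beta$. Take $b_k(\pi_k)=-c^H\pi_k$ and an interior target with $\pi_1^*=\pi_2^*=a$ and $\beta ag>1$. This is possible with $a=1/2$ if $n=2$, and with $a$ slightly below $1/2$ otherwise. Put $y:=\mu_1-\mu_2$, $z:=\pi_1-\pi_2$ and $v:=\tau_2-\tau_1=gz-y$. Then
\begin{align}
\dot y=\rho z,\qquad \dot z=\eta\,\big(h(t)(gz-y)-z\big),
\label{eq:yz}
\end{align}
where $h:=(q_1+q_2)\tanh(\beta v/2)/v$, extended continuously to $v=0$.

Suppose that $z(0)\ne0$ and $\pi\to\pi^*$. Barbalat's lemma gives $q\to\pi^*$. Hence $v\to0$, $(y,z)\to0$ and $h\to\beta a$. The coefficient matrix of the linear system \eqref{eq:yz} then tends to a matrix $F$ with trace $\eta(\beta ag-1)>0$ and determinant $\rho\eta\beta a>0$. Take $P\succ0$ with $F^\top P+PF=I$. The quadratic form of $P$ is positive along $(y,z)$, since this is a nonzero solution of \eqref{eq:yz}. It is also nondecreasing for large $t$. This contradicts $(y,z)\to0$.
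\end{proof}

Consequently, no fixed gain in \eqref{eq:pi} serves all bias strengths.

For Model~2 there is a further difficulty. The mechanism of~\cite{Y2021} sets $T=\bar T\bone+\mu+\kappa e$ with $\bar T>0$ and a modified integrator that keeps $\mu\le0$. Its convergence result~\cite[Theorem~2]{Y2021} requires $\kappa>2v^HT_{\max}/w^L$, where $T_k(t)\le T_{\max}$ for all $k$ and $t$. If $\mu(0)=0$, then $T_{\max}\ge\bar T+\kappa\max_ke_k(0)$. No gain meets the requirement once $2v^H\max_ke_k(0)\ge w^L$, and that theorem then gives no conclusion.

\subsection{Self-Tuning Mechanism}

We now propose a single mechanism for all biases satisfying Assumption~\ref{as:bias}:
\begin{subequations}\label{eq:mech}
\begin{align}
\dot\mu&=\rho e,&\mu(0)&=0,\\
\dot\kappa&=\gamma\kappa\|e\|,&\kappa(0)&=\kappa_0,\\
u&=\mu+\kappa e,&T_k&=\sigma(u_k).
\end{align}
\end{subequations}
Here $\rho,\kappa_0>0$ and $\gamma\ge0$. The case $\gamma=0$ is a fixed-gain mechanism. Clearly $\mu,u\in\cZ$. With $\theta(t):=\int_0^t\|e\|$, we have
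\begin{align}
\|\mu\|\le\rho\theta,\qquad\kappa=\kappa_0\exp(\gamma\theta).
\label{eq:growth}
\end{align}
The closed loop is locally Lipschitz and $\theta(t)\le2t$, so solutions are unique and exist for all $t\ge0$. For $\gamma>0$, \eqref{eq:growth} shows that a persistent error makes the gain outgrow the integrator. This takes the place of an anti-windup term.

We first show that it suffices to bound $\theta$.

\begin{lemma}\label{lem:finite}
Suppose \eqref{eq:hold}. If a solution of \eqref{eq:logit}, \eqref{eq:bias} and \eqref{eq:mech} has $\theta(\infty)<\infty$, then $\pi\to\pi^*$, $\mu\to u^*$ and $u\to u^*$. Moreover, $\kappa$ has a finite limit and $T$ is admissible.
\end{lemma}
\begin{proof}
Since $\dot e$ is bounded, Barbalat's lemma gives $e\to0$. By \eqref{eq:mech}, $\kappa$ has a finite limit and $\mu$ has a limit $\bar\mu\in\cZ$. Thus $u\to\bar\mu$, so $u$ is bounded and $T$ is admissible. The derivative $\dot\pi$ tends to $\eta(q(\bar\mu,\pi^*)-\pi^*)$, which must vanish because $\pi$ is bounded. Lemma~\ref{lem:eq} gives $\bar\mu=u^*$.
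\end{proof}

The next lemma identifies a region from which convergence is guaranteed. Under \eqref{eq:hold}, define
\begin{align}
\Gamma:=\rho+2\gamma+\eta(1+c_1\lambda),\qquad
\delta:=\frac{\eta c_2}{4\Gamma}<\frac14 .
\label{eq:delta}
\end{align}
Neither constant depends on $\kappa_0$.

\begin{lemma}\label{lem:capture}
Suppose \eqref{eq:hold}, and suppose that at some time $t_0$
\begin{align}
\|e\|+\frac{1+\|\mu-u^*\|}{\kappa}\le\delta .
\label{eq:capture}
\end{align}
Then
\begin{align*}
\int_{t_0}^\infty\|e\|\,dt\le V_0:=\frac1\Gamma+\frac2\rho\|\mu(t_0)-u^*\| .
\end{align*}
If $\gamma=0$, then also, for all $t\ge t_0$,
\begin{align*}
\|e(t)\|\le\Gamma V_0\exp\Big(-\frac{\rho(t-t_0)}{2\kappa_0}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Put
\begin{align*}
m:=\|\mu-u^*\|,\quad r:=\frac m\kappa,\quad s:=\frac{\|u-u^*\|}{\kappa}.
\end{align*}
The identity $\kappa e=(u-u^*)-(\mu-u^*)$ gives $\|e\|\le s+r$ and $s\le\|e\|+r$. Hence \eqref{eq:capture} implies $\max\{s,r\}<\delta$ at $t_0$. It also implies $\kappa\ge1/\delta>1$ for all $t\ge t_0$, since $\kappa$ is nondecreasing.

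The same identity, with $\dot\mu=\rho e$ and $\dot\kappa\ge0$, yields
\begin{align}
\dot m\le\rho(s-r),\qquad\dot r\le\frac\rho\kappa(s-r).
\label{eq:r}
\end{align}
Next, we have
\begin{align*}
\frac{\dot u}{\kappa}={}&\eta\big(q(u,\pi^*)-\pi^*\big)+\eta\big(q(u,\pi)-q(u,\pi^*)\big)\\
&+\Big(\frac\rho\kappa+\gamma\|e\|-\eta\Big)e .
\end{align*}
Multiply by the sign vector $\xi$ of Lemma~\ref{lem:est}(iii). Items (ii) and (iii) of that lemma, together with $\kappa\ge1$ and $\dot\kappa\ge0$, give
\begin{align*}
\dot s\le-\eta c_2\min\{1,\kappa s\}+\Gamma\|e\| .
\end{align*}
While $s\le\delta$, we have $\min\{1,\kappa s\}\ge s/\delta$, and therefore
\begin{align}
\dot s\le-4\Gamma s+\Gamma(s+r)=\Gamma(r-3s).
\label{eq:s}
\end{align}
By \eqref{eq:r} and \eqref{eq:s}, $\max\{s,r\}$ does not increase as long as it is at most $\delta$. It thus stays below $\delta$, and \eqref{eq:s} holds on all of $[t_0,\infty)$.

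Now let $V:=s/\Gamma+2m/\rho$. Then $V(t_0)\le V_0$ and
\begin{align*}
\dot V\le(r-3s)+2(s-r)=-(s+r)\le-\|e\| .
\end{align*}
Integration proves the first claim. Since $\Gamma\ge\rho$ and $\kappa\ge1$,
\begin{align*}
\frac{s+r}{\Gamma}\le V\le\frac{2\kappa}{\rho}(s+r).
\end{align*}
For $\gamma=0$ this gives $\dot V\le-\rho V/(2\kappa_0)$ and $\|e\|\le\Gamma V$, which proves the second claim.
\end{proof}

It remains to reach the region \eqref{eq:capture}. Let $\cE$ be the set of triples $(\pi,k,l)\in\cS\times\cA\times\cA$ in which $k$ maximizes and $l$ minimizes $\pi_j/\pi_j^*$ over $j\in\cA$. We ask that the extreme costs be able to reduce the share of the most overused strategy relative to the most underused one.

\begin{assumption}\label{as:range}
$G_{kl}(\pi)<1$ for all $(\pi,k,l)\in\cE$.
\end{assumption}

This assumption is automatic when $T^H=\infty$. It implies \eqref{eq:hold}, because $(\pi^*,k,l)\in\cE$ for all $k,l$.

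Let $G^U_{kl}$ be defined like $G_{kl}$, with $\sigma(-U)$ and $\sigma(U)$ in place of $T^L$ and $T^H$. The set $\cE$ is compact and $\pi_k\ge p$ on it, so $G^U_{kl}\to G_{kl}$ uniformly on $\cE$ as $U\to\infty$. Under Assumption~\ref{as:range}, there are therefore $U>0$ and $\chi\in(0,1)$ with
\begin{align}
G^U_{kl}(\pi)\le\chi\quad\forall(\pi,k,l)\in\cE .
\label{eq:margin}
\end{align}
We can now prove the main theorem.

\begin{theorem}\label{th:main}
Consider \eqref{eq:logit}, \eqref{eq:bias} and \eqref{eq:mech} under Assumptions~\ref{as:bias} and~\ref{as:range}, with any $\rho>0$ and any $\pi(0)\in\cS$.
\begin{itemize}
\item[(i)] For all $\gamma>0$ and $\kappa_0>0$, we have $\pi(t)\to\pi^*$. The cost $T$ is admissible and converges, the gain $\kappa$ has a finite limit, and
\begin{align*}
\int_0^\infty\|\pi(t)-\pi^*\|\,dt\le C\log(2+\lambda).
\end{align*}
\item[(ii)] For $\gamma=0$ and any $\kappa_0\ge C'(1+\lambda)$, the cost $T$ is admissible and converges, and $\pi(t)\to\pi^*$ exponentially with rate at least $\rho/(2\kappa_0)$.
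\end{itemize}
The constant $C'$ depends only on $n$, $\eta$, $\beta$, $p$, $w^L$, $w^H$, $b^L$, $b^H$, $\sigma$, $\rho$ and the pair $(U,\chi)$ in \eqref{eq:margin}. The constant $C$ depends only on these and on $\gamma$ and $\kappa_0$.
\end{theorem}
\begin{proof}
Since $q_k/q_l=\exp(\beta(\tau_l-\tau_k))$, \eqref{eq:margin} shows that, on $\cE$,
\begin{align}
u_k\ge U,\ u_l\le-U\ \Rightarrow\ q_k\pi_l\le\chi\,q_l\pi_k .
\label{eq:push}
\end{align}
At $(u^*,\pi^*)$ the conclusion of \eqref{eq:push} fails for every $k,l$. Hence either all entries of $u^*$ are below $U$, or all are above $-U$. As $u^*\in\cZ$, we get $\|u^*\|\le N:=2nU$. We use this $N$ in Lemma~\ref{lem:est} and in \eqref{eq:delta}.

Put $M:=1+N+U$ and $\nu:=\eta p(1-\chi)\underline q$. We claim that if
\begin{align}
\frac{M+\|\mu\|}{\kappa}\le\frac{p\delta}{4}
\label{eq:large}
\end{align}
holds throughout an interval $[t_1,t_1+1/\nu]$, then \eqref{eq:capture} holds at some time $t_0$ in that interval.

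By \eqref{eq:large}, the second term in \eqref{eq:capture} is at most $\delta/2$. If the claim were false, then $\|e\|>\delta/2$ on the whole interval. At any time in it, take $k,l$ with $(\pi,k,l)\in\cE$. We have
\begin{align*}
\frac{\|e\|}{2}=\sum_{j:\,e_j>0}\pi_j^*\frac{e_j}{\pi_j^*}\le\frac{e_k}{\pi_k^*},
\end{align*}
so $e_k\ge p\delta/4$. In the same way, $e_l\le-p\delta/4$. Then \eqref{eq:large} gives $u_k\ge U$ and $u_l\le-U$. Consider
\begin{align*}
R:=\frac{\min_j\pi_j/\pi_j^*}{\max_j\pi_j/\pi_j^*}\in[0,1],
\end{align*}
which equals $1$ only at $\pi=\pi^*$. From \eqref{eq:push} and Lemma~\ref{lem:est}(i),
\begin{align*}
\dot R=\frac{\eta\,\pi_k^*}{\pi_l^*\,\pi_k^2}\,(q_l\pi_k-q_k\pi_l)
\ge\eta p(1-\chi)q_l\ge\nu .
\end{align*}
Thus $R(t_1+1/\nu)\ge1$, which contradicts $\|e\|>\delta/2$. The claim follows.

(i) We have $M+\rho\theta\le(M+2\rho/\gamma)\exp(\gamma\theta/2)$. By \eqref{eq:growth}, the inequality \eqref{eq:large} therefore holds whenever
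\begin{align*}
\theta\ge\theta_1:=\max\Big\{0,\ \frac2\gamma\log\frac{4(M+2\rho/\gamma)}{\kappa_0\,p\,\delta}\Big\}.
\end{align*}
If $\theta$ never reaches $\theta_1$, then $\theta(\infty)\le\theta_1$. Otherwise, let $t_1$ be the first time at which it does. The claim provides a time $t_0$ satisfying \eqref{eq:capture} with $\theta(t_0)\le\theta_1+2/\nu$. Lemma~\ref{lem:capture} and \eqref{eq:growth} then give
\begin{align*}
\theta(\infty)&\le\theta(t_0)+\frac1\Gamma+\frac2\rho\big(\rho\theta(t_0)+N\big)\\
&\le3\theta_1+\frac6\nu+\frac1\eta+\frac{2N}{\rho}.
\end{align*}
Only $\theta_1$ involves $\lambda$, and $1/\delta$ is affine in $\lambda$ by \eqref{eq:delta}. This proves the integral bound. Lemma~\ref{lem:finite} gives the other assertions.

(ii) On $[0,1/\nu]$ we have $\|\mu\|\le2\rho/\nu$. Hence \eqref{eq:large} holds there if
\begin{align*}
\kappa_0\ge\frac{4(M+2\rho/\nu)}{p\,\delta},
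\end{align*}
and the right-hand side is at most $C'(1+\lambda)$ for a suitable $C'$. The claim with $t_1=0$, Lemma~\ref{lem:capture} and Lemma~\ref{lem:finite} complete the proof.
\end{proof}

With $T^L=0$ and $T^H=\infty$, Theorem~\ref{th:main}(i) applies to every instance of Models~1 and~2. It thus reaches the goal of both theorems of~\cite{Y2021} with one mechanism, with positive costs, and with no gain condition. Part (ii) gives a fixed-gain condition that can be met for every $v^H$. Unlike the conditions of~\cite{Y2021}, the threshold in (ii) depends on $\eta$.

\subsection{Optimality of the Cost Range}

We now examine Assumption~\ref{as:range} for a finite upper bound. Define
\begin{align*}
\Delta:=w^LT^H-w^HT^L-(b^H-b^L)-\frac1\beta\log\frac{\max_k\pi_k^*}{\min_k\pi_k^*},
\end{align*}
with $\Delta=\infty$ if $T^H=\infty$.

\begin{theorem}\label{th:range}
The following hold under Assumption~\ref{as:bias}.
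\begin{itemize}
\item[(i)] If $\Delta>0$, then Assumption~\ref{as:range} holds. One pair $(U,\chi)$ satisfies \eqref{eq:margin} for all biases with the given bounds $w^L,w^H,b^L,b^H$, whatever their strength.
\item[(ii)] Consider all biases of Model~1 with given $b^L<b^H$, or all biases of Model~2 with given $w^L<w^H$, the slope bounds being arbitrary. If $\Delta\ge0$, then each of them satisfies Assumption~\ref{as:range}. If $\Delta<0$, then $\pi^*$ is not inducible for at least one of them.
\item[(iii)] If $n=2$, then $\pi^*$ is inducible if and only if Assumption~\ref{as:range} holds.
\end{itemize}
\end{theorem}
\begin{proof}
(i) On $\cE$ we have $\pi_l/\pi_k\le\pi_l^*/\pi_k^*$. Thus $G^U_{kl}(\pi)$ is at most
\begin{align*}
\frac{\max_j\pi_j^*}{p}\exp\big(\beta\,[w^H\sigma(-U)-w^L\sigma(U)+b^H-b^L]\big).
\end{align*}
This bound does not involve the bias functions, and it tends to $\exp(-\beta\Delta)<1$ as $U\to\infty$.

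(ii) The case $\Delta>0$ follows from (i). For $\Delta=0$, the same estimate gives $G_{kl}\le1$ on $\cE$, and we check that it is strict. If $\pi\ne\pi^*$, then $\pi_l/\pi_k<\pi_l^*/\pi_k^*$. If $\pi=\pi^*$, then $\phi_k(T^H,\pi^*)>w^LT^H+b^L$, because the bias function is strictly decreasing, $\pi_k^*<1$ and $T^H>0$.

Let $\Delta<0$, and choose $k\ne l$ with $\pi_k^*$ minimal and $\pi_l^*$ maximal. In Model~1, take $b_k(z)=b^L+\veps(1-z)$ and $b_j(z)=b^H-\veps z$ for $j\ne k$. In Model~2, take $w_k(z)=w^L+\veps(1-z)$ and $w_j(z)=w^H-\veps z$ for $j\ne k$. These biases belong to the model for small $\veps>0$. As $\veps\to0$, $G_{kl}(\pi^*)\to\exp(-\beta\Delta)>1$. By Lemma~\ref{lem:eq}, $\pi^*$ is not inducible for small $\veps$.

(iii) Sufficiency is Theorem~\ref{th:main}(i). For necessity, suppose that $G_{kl}(\bar\pi)\ge1$ for some $(\bar\pi,k,l)\in\cE$. If $\bar\pi=\pi^*$, Lemma~\ref{lem:eq} applies. Otherwise, $k\ne l$ and $\bar\pi_k>\pi_k^*$. Any admissible signal satisfies $T_l\ge T^L+\veps$ for some $\veps>0$. Hence, for $\pi$ near $\bar\pi$,
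\begin{align*}
\frac{q_k\pi_l}{q_l\pi_k}\ge\exp(\beta w^L\veps)\,G_{kl}(\pi)>1 .
\end{align*}
Since $n=2$, this means $\dot\pi_k=\eta(q_k\pi_l-q_l\pi_k)>0$ there. The trajectory starting at $\bar\pi$ thus keeps $\pi_k\ge\bar\pi_k$, and $\pi^*$ is not inducible.
\end{proof}

For example, take Model~2 with costs in $(0,T^H)$. With any $\rho,\gamma,\kappa_0>0$, the mechanism \eqref{eq:mech} succeeds for every bias as soon as
\begin{align*}
T^H\ge\frac{1}{\beta w^L}\log\frac{\max_k\pi_k^*}{\min_k\pi_k^*}.
\end{align*}
Below this level, even a fully informed planner fails for some bias. The level is set by the values of the bias and not by its slope.

\subsection{Mechanism with Probing}

For $n\ge3$ we do not claim that Assumption~\ref{as:range} is necessary for an individual bias. However, it was used only to obtain \eqref{eq:hold} and to reach the region \eqref{eq:capture}. We now remove it by searching for a way into that region.

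A \emph{probe} is a cost signal consisting of finitely many constant pieces, with positive rational durations and with rational values in $(T^L,T^H)^n$. A \emph{plan} is a finite nonempty list of rational points of $\cS$, each with a probe attached. To execute a plan, observe $\pi$ and apply the probe attached to the nearest listed point, taking the first one in case of a tie. There are countably many plans. Fix a sequence of plans in which each one occurs infinitely often, and fix any $\rho>0$.

The mechanism runs in stages $j=1,2,\dots$, each with three steps.
\begin{enumerate}
\item Execute the $j$-th plan. Let $t_j$ be the time at which its probe ends.
\item From $t_j$ on, apply \eqref{eq:mech} with $\mu(t_j)=0$, $\gamma=0$ and $\kappa_0=j$.
\item Pass to stage $j+1$ at the first time $t\ge t_j$, if there is one, at which
\begin{align}
\|e(t)\|\ge3j\exp\Big(-\frac{\rho(t-t_j)}{2j}\Big).
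\label{eq:switch}
\end{align}
\end{enumerate}
Since $\|e\|\le2$, every stage lasts at least $(2/\rho)\log(3/2)$. The closed loop is therefore defined for all $t\ge0$. The mechanism uses only $\pi^*$, the cost range and the observed state.

\begin{lemma}\label{lem:plan}
If $\pi^*$ is inducible, then for every $\veps>0$ there is a plan whose execution ends with $\|e\|<\veps$ from every state in $\cS$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\begin{theorem}\label{th:probe}
Under Assumption~\ref{as:bias}, the following are equivalent for every $n\ge2$.
\begin{itemize}
\item[(a)] The target $\pi^*$ is inducible.
\item[(b)] For every $\pi(0)\in\cS$, the mechanism with probing uses finitely many stages and generates an admissible cost. Moreover, $\pi(t)\to\pi^*$ and $T(t)$ converges, both exponentially fast.
\end{itemize}
\end{theorem}
\begin{proof}
By definition, (b) implies (a). Assume (a). Then \eqref{eq:hold} holds by Lemma~\ref{lem:eq}. Define $\Gamma$ and $\delta$ by \eqref{eq:delta} with $\gamma=0$ and $N=\|u^*\|$. Take the plan of Lemma~\ref{lem:plan} for $\veps=\delta/2$. It occurs at some index $j$ so large that
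\begin{align*}
\frac{1+\|u^*\|}{j}\le\frac\delta2,\qquad
1+\frac{2\Gamma}{\rho}\|u^*\|<3j .
\end{align*}
If stage $j$ is reached, then \eqref{eq:capture} holds at $t_j$, and $\Gamma V_0<3j$. By Lemma~\ref{lem:capture}, \eqref{eq:switch} never occurs in that stage.

Hence there is a last stage $i\le j$. In it, \eqref{eq:switch} fails for all $t\ge t_i$, so $e$ decays exponentially. Lemma~\ref{lem:finite}, applied from $t_i$, gives $\mu\to u^*$. Consequently,
\begin{align*}
\|u(t)-u^*\|\le i\,\|e(t)\|+\rho\int_t^\infty\|e\| .
\end{align*}
Thus $u$ and $T$ converge exponentially. Only finitely many probes are applied and $u$ is bounded in each stage, so $T$ is admissible.
\end{proof}

Theorem~\ref{th:probe} shows that ignorance of $\eta$, $\beta$ and the bias does not reduce the set of inducible targets. It gives no explicit bound on the duration of the search, so \eqref{eq:mech} is preferable when Assumption~\ref{as:range} holds.

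\begin{remark}
The function $V$ in Lemma~\ref{lem:capture} follows Agner and Rantzer~\cite{AR2024}. They use weighted $1$-norms of the input and the integrator state, together with a sign inequality like Lemma~\ref{lem:est}(iii). Their interconnection does not depend on the state, so their plant is stable under every constant input, and their gains obey a tuning rule. Here the bias can create several stable equilibria under a constant cost. The quantity $-\log R$ in Theorem~\ref{th:main} is Hilbert's projective distance between $\pi$ and $\pi^*$~\cite{B1957}. The constant $2/\beta$ in Theorem~\ref{th:fixed} is the one found in~\cite{W2026} for affine logit feedback without integral action.
\end{remark}

\begin{remark}
Raising a gain until the error becomes integrable is a classical idea of high-gain adaptive control~\cite{I1993}. Saturated high-gain designs under feasibility conditions appear in funnel control~\cite{HIR2010}. A gain whose growth rate is a function of the population state is used in~\cite{Z2024}. There, interior targets are treated for two-strategy dominant-strategy and anti-coordination games, whereas conformity is a coordination effect. The enumeration of plans follows the idea of M{\aa}rtensson~\cite{M1985}, and the test \eqref{eq:switch} is in the spirit of Fu and Barmish~\cite{FB1986}.
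\end{remark}

\section{Conclusion}

We studied the inducement of a logit population with unknown Lipschitz biases to an interior target. We determined the exact uniform gain threshold of the PI mechanism of~\cite{Y2021} for additive conformity. We then removed the gain conditions for both conformity models by a self-tuning mechanism with non-negative costs. A finite upper bound on the costs requires a range condition, which is optimal over each model and exact for two strategies. With probing, exponential convergence is obtained for every inducible target. All results assume exact observation of the state. Persistent measurement noise would make the gains drift upward, and a robust version is not analyzed here.

\appendices

\section{Proof of Lemma~\ref{lem:eq}}\label{app:eq}

Suppose that $G_{kl}(\pi^*)\ge1$ and that an admissible signal yields $\pi\to\pi^*$. There is $\veps>0$ with $T_l\ge T^L+\veps$ at all times. Hence there is $\veps'>0$ such that, for large $t$,
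\begin{align*}
\frac{q_k\pi_l}{q_l\pi_k}\ge\exp(\beta w^L\veps)\,G_{kl}(\pi)\ge1+\veps' .
\end{align*}
It follows that
\begin{align*}
\frac{d}{dt}\log\frac{\pi_k}{\pi_l}
=\eta\frac{q_l}{\pi_l}\Big(\frac{q_k\pi_l}{q_l\pi_k}-1\Big)\ge\eta\veps'q_l .
\end{align*}
Since $\tau$ is bounded, $q_l$ is bounded away from zero. Thus $\pi_k/\pi_l\to\infty$, a contradiction. This proves the first statement.

For the second, define
\begin{align*}
y_k(z):=\phi_k(\sigma(z),\pi^*)+\beta^{-1}\log\pi_k^* .
\end{align*}
Each $y_k$ is an increasing homeomorphism of $\bR$ onto an open interval $I_k$. The vector $q(u,\pi^*)$ is proportional to $(\pi_k^*\exp(-\beta y_k(u_k)))_{k}$. It therefore equals $\pi^*$ exactly when all the $y_k(u_k)$ coincide.

Condition \eqref{eq:hold} says that $\inf I_l<\sup I_k$ for all $k,l$. Hence $I:=\bigcap_kI_k$ is a nonempty open interval. On $I$, the function $\zeta\mapsto\sum_ky_k^{-1}(\zeta)$ is continuous and strictly increasing. As $\zeta\downarrow\inf I$, at least one term tends to $-\infty$ and the others are bounded above. As $\zeta\uparrow\sup I$, at least one term tends to $\infty$ and the others are bounded below. The function thus has exactly one zero $\zeta^*$, and $u_k^*:=y_k^{-1}(\zeta^*)$ is the unique solution in $\cZ$. \hfill$\square$

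\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

(i) Costs are positive, so $\tau_j\ge b^L$ for all $j$. If $u_l\le0$, then $\tau_l\le w^H\sigma(0)+b^H$. Hence $\tau_l-\tau_j\le D$ for all $j$, which gives the bound.

(ii) For $q=Q(\tau)$ we have
\begin{align*}
q^\top\tau+\frac1\beta\sum_kq_k\log q_k
&=-\frac1\beta\log\sum_k\exp(-\beta\tau_k)\\
&\le\min_k\tau_k .
\end{align*}
The entropy of $q$ is at most $\log n$. Since $u\in\cZ$ has a non-positive entry, it follows that, at every state,
\begin{align*}
w^Lq^\top T+b^L\le q^\top\tau\le w^H\sigma(0)+b^H+\beta^{-1}\log n .
\end{align*}
Thus $2\beta(1+q^\top T)\le c_1$.

Now fix $u$ and move the state along $\pi^*+ze$, $z\in[0,1]$. Let a prime denote the derivative in $z$. Almost everywhere, $|\tau_k'|\le\lambda(1+T_k)\|e\|$ and $q_k'=-\beta q_k(\tau_k'-q^\top\tau')$. Therefore
\begin{align*}
\|q'\|\le2\beta\sum_kq_k|\tau_k'|\le c_1\lambda\|e\| .
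\end{align*}
Integration over $z$ proves (ii).

(iii) Let $x:=u-u^*\in\cZ$. The case $x=0$ is trivial. Otherwise, $K:=\{k\mid x_k>0\}$ is a nonempty proper subset of $\cA$. With $y_k$ and $\zeta^*$ from Appendix~\ref{app:eq}, put $a_k:=\exp(-\beta(y_k(u_k)-\zeta^*))$. Then $q(u,\pi^*)$ is proportional to $(\pi_k^*a_k)_k$, with $a_k<1$ on $K$ and $a_k\ge1$ off $K$. Set
\begin{align*}
\alpha:=\sum_{k\in K}\pi_k^*,\qquad\hat\alpha:=\sum_{k\in K}\pi_k^*a_k<\alpha .
\end{align*}
Then $\sum_{k\in K}q_k(u,\pi^*)\le\hat\alpha/(\hat\alpha+1-\alpha)$. Since $1-\alpha\ge p$,
\begin{align*}
\xi^\top\big(q(u,\pi^*)-\pi^*\big)
&=2\Big(\sum_{k\in K}q_k(u,\pi^*)-\alpha\Big)\\
&\le-\frac{2(1-\alpha)(\alpha-\hat\alpha)}{\hat\alpha+1-\alpha}\\
&\le-2p(\alpha-\hat\alpha).
\end{align*}

Some $k\in K$ has $x_k\ge\|x\|/(2n)$. Let $\underline\sigma>0$ be the minimum of $\sigma'$ on $[-N-1,N+1]$. Put $\omega:=\beta w^L\underline\sigma/(2n)$ and $h:=\min\{1,\|x\|\}$. For this $k$ we have $a_k\le\exp(-\omega h)$. By concavity in $h\in[0,1]$,
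\begin{align*}
\alpha-\hat\alpha\ge p\,(1-\exp(-\omega h))\ge p\,(1-\exp(-\omega))\,h .
\end{align*}
Hence (iii) holds with $c_2:=2p^2(1-\exp(-\omega))\le1/2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Fix an initial state $\pi^0\in\cS$. Some admissible signal yields $\|e(h)\|<\veps$ at some rational time $h>0$. Its values lie in a closed box $X\subset(T^L,T^H)^n$ with rational corners. The vector field of \eqref{eq:logit} and \eqref{eq:bias} is Lipschitz on $\cS\times X$. By Gronwall's inequality, $\pi(h)$ depends continuously on the initial state and on the $X$-valued signal in the $L^1[0,h]$ norm. Probes of duration $h$ with values in $X$ are dense among such signals. Therefore a single probe ends with $\|e\|<\veps$ from all states in a relatively open neighborhood of $\pi^0$.

These neighborhoods cover the compact set $\cS$. By the Lebesgue number lemma, there is $r_0>0$ such that every open ball of radius $r_0$ in $\cS$ lies in one of them. Choose finitely many rational points whose open $r_0$-balls cover $\cS$. Attach to each point a probe that works on its whole ball. Every state lies in the ball of its nearest listed point, so this plan has the required property. \hfill$\square$

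\end{document}
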